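# Latent Auto-Regressive Bandits Without a Stability Margin: The Learning Horizon Is Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Trella et al. (2024) proposed replacing the variation budget of non-stationary bandits by a model in which rewards follow a latent auto-regressive state. We determine what such a model guarantees by itself. We consider $K$ arms driven by an unknown $d$-dimensional linear Gaussian state, with no stability margin or observability condition. Regret is measured against the best policy that knows the parameters. One algorithm has regret $O(dK\,T^{1-c/d})$ on every such system with bounded signal variance and unit noise. However, no bound of the form $\mathrm{poly}(d,K)\,T^{1-c}$ is possible: regret can be $T/\mathrm{polylog}\,T$ when $d$ and $K$ are polylogarithmic in $T$. With polynomially many arms and inverse-polynomial accuracy, the worst-case number of rounds needed to learn is $\exp(\widetilde\Theta(d))$.

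## 1 Introduction

Most guarantees for non-stationary bandits limit how much the mean rewards may change. Trella et al. (2024) argued that applications such as mobile health offer no such limit, but do offer a model of the change. They studied rewards driven by a latent auto-regressive (AR) state and designed an algorithm that predicts rewards from a window of recent observations.

Their work raises the question of whether the model can really replace the budget. Their regret bound is linear in $T$ unless the state noise vanishes. Their latent state is scalar, and their noise is scaled so that all arms are equally informative. They list a multi-dimensional state as future work. Finally, their window relies on a stable filter, and a quantitative stability assumption is itself a restriction on how long changes may persist.

We study the multi-dimensional model with no such assumption. Different arms now reveal different parts of the state, so an optimal policy must decide what to observe, possibly long before the observation is useful.

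**Contributions.**

1. We give an algorithm with uniformly sublinear regret against the optimal policy (Theorem 4.4). It allows arbitrary complex eigenvalues in the closed unit disc.
2. We prove a lower bound exponential in the latent dimension (Theorem 5.3). It holds with unit noise and known state dynamics. Only the loadings of a few arms are unknown.
3. For polynomially many arms and inverse-polynomial accuracy, the two bounds match up to logarithmic factors in the exponent (Corollary 5.4).

## 2 Related Works

### 2.1 Non-Stationary Bandits

Besbes et al. (2014) bound the total variation of the means, and Garivier and Moulines (2011) bound the number of changes. Ortner et al. (2012) compete with the optimal policy in finite-state restless bandits, with bounds that depend on mixing times. Grünewälder and Khaleghi (2019) approximate that policy under dependence assumptions. Hwang et al. (2026) obtain $\widetilde O(\sqrt T)$ regret when actions drive a latent linear system. They assume a stability margin and use an open-loop benchmark.

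### 2.2 AR Bandits

Liu et al. (2023) and Chen et al. (2023) study exploration with AR rewards. The model closest to ours is that of Gornet and Sinopoli (2024), who allow an unknown, marginally stable system and prove a linear bound against the dynamic oracle. For known systems, Gornet et al. (2025) show that linear dynamic regret is unavoidable and that estimation does not separate from action selection. We know of no earlier characterization of regret against the optimal policy that is uniform in the stability margin.

### 2.3 Learning Linear Dynamical Systems

Prediction is possible in marginally stable systems (Ghai et al., 2020; Tsiamis and Pappas, 2020). Sharan et al. (2018) show that short memory suffices for prediction, and we use their mutual-information argument in one step. Exponential lower bounds are known for general POMDPs (Krishnamurthy et al., 2016) and for identifying poorly excited systems (Tsiamis and Pappas, 2021). In our problem the agent cannot move the state and need not identify it.

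Our upper bound uses the synchronous coupling of Gaussian innovations, familiar from adapted transport (Gunasingam and Wong, 2024), and tempered posteriors (Zhang, 2006). Our lower bound uses a Gaussian one-time pad. Geometric time scales also appear, for a different purpose, in Dekel et al. (2014).

## 3 Problem Setting

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive universal constants that may change between uses.

### 3.2 Multi-Dimensional Latent Auto-regressive Bandits

**Definition 3.1.** The state $z_t\in\mathbb R^d$ and the rewards of $K\ge2$ arms satisfy
$$z_t=\Gamma z_{t-1}+w_t,\qquad r_t(a)=\mu_a+c_a^\top z_t+\epsilon_t(a).$$
The noises $w_t\sim\mathcal N(0,W)$ and $\epsilon_t(a)\sim\mathcal N(0,\sigma_a^2)$ are independent of each other and of the past. In round $t$ the agent chooses $a_t$ and observes only $r_t(a_t)$.

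We call $(r_t(a))$ the *reward table* and $(t,a)$ a *cell*. Higher-order AR processes are included through their companion form.

### 3.3 Assumptions

**Assumption 3.2.** The state is a centered stationary Gaussian process. For every arm, $|\mu_a|\le1$, $\mathrm{Var}(c_a^\top z_t)\le1$ and $0<\sigma\le\sigma_a\le1$.

The state need not be ergodic, and $W$ may be singular. After whitening the state and padding it if necessary, we may assume
$$\mathrm{Cov}(z_t)=I,\qquad W=I-\Gamma\Gamma^\top,\qquad\|\Gamma\|\le1,\qquad\|c_a\|\le1.\tag{1}$$

### 3.4 Regret

Let $V_T^*$ be the largest expected total reward of a policy that knows the parameters and observes only its own rewards. We define
$$\mathrm{Regret}(T;\pi)=V_T^*-\mathbb E^\pi\sum_{t=1}^Tr_t(a_t).$$
This is exactly the part of the dynamic regret that knowledge of the model would remove.

Let $\mathcal R_T(d,K)$ be the minimax regret under Assumption 3.2 with $\sigma=1$. The *learning horizon* $T^*(d,K,\varepsilon)$ is the least $T_0$ such that $\mathcal R_T(d,K)\le\varepsilon T$ for all $T\ge T_0$.

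## 4 An Algorithm Without a Stability Margin

Fix $\varepsilon\in(0,1]$ and a large universal integer $C_0$. Set
$$N=\Big\lceil\frac{dK}{\sigma\varepsilon}\Big\rceil,\quad A=N^{C_0},\quad J=\min\{d+1,\lceil C_0\varepsilon^{-2}\log K\rceil\},\quad\bar L=A^{4J}.$$

Under (1), the parameters are bounded and the means and covariances of the table are $O(T)$-Lipschitz in them. By Lemma B.2 there is a finite set $\Theta$ of instances, with $\log|\Theta|\le N^{O(1)}\log T$, that approximates the law of every $T$-round table within total variation $T^{-2}$.

**Algorithm 1.** Give each $\theta\in\Theta$ weight 1 and start with an empty record. For each block of $\bar L$ rounds:

1. Let $Q_\theta$ be the law under $\theta$ of the block's table, conditional on the record.
2. With probability $1/A$, choose a uniformly random pair of cells in different rounds of the block. Play and record them, and play arbitrarily in the other rounds. Multiply the weight of each $\theta$ by the square root of the $Q_\theta$-density of the two rewards.
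3. Otherwise, draw $\hat\theta$ in proportion to the weights and play an optimal policy for $Q_{\hat\theta}$. Record nothing.

Play arbitrarily in a final incomplete block.

### 4.1 The Cost of Restarting

The main difficulty is to show that one block length works for all systems. We first bound the value of side information about a Gaussian table.

**Lemma 4.1 (Imitation).** Let $r=\mathbb Er+X+F$ be an $L$-round table, where $X,F$ are centered and jointly Gaussian with $\eta\in\mathbb R^d$. Suppose that $\mathrm{Cov}(r\mid\eta)\succeq\sigma^2I$ and that, for all $t,a$,
$$\mathrm{Var}\,r_t(a)\le2,\qquad\|\mathrm{Cov}(X_\cdot(a))\|\le\lambda,\qquad\mathrm{Var}\,F_t(a)\le v_t(a).$$
For each policy $\pi$ that is told $\eta$, some policy that is not told $\eta$ loses, in expectation relative to $\pi$, at most
$$\sqrt{LK\lambda d\,\big(1+\log(1+2L/\sigma^2)\big)}+C\Big(L\log K\sum_t\mathbb E^\pi v_t(a_t)\Big)^{1/2}.$$

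*Proof.* See Appendix A.1.

We apply this at a time scale on which the system has little variance. Faster components form $X$, and slower ones are estimated from a few samples.

**Lemma 4.2 (Restarting).** For every instance and $T\ge\bar L$, we have $V^*_{\bar L}/\bar L\ge V_T^*/T-\varepsilon/2$.

*Proof.* See Appendix A.2.

### 4.2 Regret Bound

**Lemma 4.3 (Learning).** If $T\ge\bar L^{C}$, Algorithm 1 earns at least $(T/\bar L)V_{\bar L}^*-\varepsilon T/2$ in expectation.

*Proof.* See Appendix A.3.

**Theorem 4.4.** Under Assumption 3.2, Algorithm 1 has regret at most $\varepsilon T$ whenever
$$T\ge\Big(\frac{dK}{\sigma\varepsilon}\Big)^{C\min\{d,\ \varepsilon^{-2}\log K\}}.$$
In particular, a suitable $\varepsilon$ gives regret at most $C(dK/\sigma)\,T^{1-1/(Cd)}$.

*Proof.* Combine Lemmas 4.2 and 4.3. For the last claim take $\varepsilon=(dK/\sigma)T^{-1/(Cd)}$. If this exceeds 1, use the trivial bound from Lemma B.1. ∎

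## 5 An Exponential Lower Bound

We build a chain of processes $u^0,u^1,\dots$ on increasing time scales. Forecasting $u^0$ earns reward. The future of $u^{j-1}$ is displayed by *cipher* arms, each masked by its own *keys*. The keys can be read only well before the cipher. The value of $u^j$ determines which cipher will be cheap to play.

Choosing the right keys for a forecast of $u^{j-1}$ therefore requires a forecast of $u^j$. At the top of the chain, the right keys are specified by an unknown parameter. They must be read before any evidence about that parameter arrives.

### 5.1 Construction

Let $n$ be a large integer and $q=\lceil\log^2n\rceil$. Let $R\ge q^5$ be an integer, and suppose $(nR)^C\le T\le R^n$. Parameters in this section are unrelated to those in Section 4. Set
$$M=\Big\lceil\frac{2\log n}{\log q}\Big\rceil,\quad D=25M,\quad\mathcal X=(q^{-1}\mathbb Z\cap[-q,q])^{25},\quad P=n^{20},\quad\tau_j=q^{10}n^{220}R^j.$$
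Then $D\le\sqrt q$ and $n^2\le q^M\le n^3$. We view $\mathbb R^D$ as $M$ blocks of 25 coordinates. A *route* is a point $\mathbf x=(x_1,\dots,x_M)\in\mathcal X^M$.

Let $J$ be the largest integer with $2q\tau_J\le\lfloor4T/9\rfloor$, so $1\le J\le n$. Put $\Delta_j=2q\tau_j$ for $j<J$ and $\Delta_J=\lfloor4T/9\rfloor$. Thus
$$2qR\,\tau_{j-1}\le\Delta_j\le2qR^2\tau_{j-1}.\tag{2}$$
The amplitudes are
$$\gamma=(q\tau_0)^{-1/2},\quad\alpha=n^2P\gamma,\quad\beta=n^8\sqrt{P/\tau_0},\quad\lambda_j=q^{10}\sqrt{P/\tau_{j-1}}.$$

**Latent processes.** A process of *scale* $\tau$ has independent stationary AR(1) coordinates with variance 1 and coefficient $e^{-1/\tau}$. For $j\in[J]$, $i\in[M]$ and $x\in\mathcal X$, take independent $\mathbb R^D$-valued processes $u^{j-1}$ and $k^{j,i,x}$ of scale $\tau_{j-1}$.

Let $G_j$ be a sum of $m_j=\min\{R^{10},\Delta_j\}$ independent geometric variables on $\{1,2,\dots\}$, each with mean $\Delta_j/m_j$. The filter
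$$(\mathsf A_jy)_t=\sum_s\mathbb P(G_j=s)\,y_{t+s}$$
advances a process by about $\Delta_j$ rounds.

**Clock.** Take an independent $\zeta\sim\mathcal N(0,I_2)$. For each *phase* $p\in\mathbb Z_P$, let
$$\chi_t(p)=\tfrac12\big[\zeta_1\cos(2\pi(t-p)/P)+\zeta_2\sin(2\pi(t-p)/P)\big].$$
The maximizing phase $p_t$ advances by one each round.

**Arms.** Every arm has a phase $p$, a gate $g$, a scalar signal $y$ and a sign. Its reward is $\chi_t(p)+g_t\pm y_t+\epsilon_t(a)$, with unit noise. There is one arm for each sign and each coordinate of each signal below.

| Type | Phase | Signal | Gate |
|---|---|---|---|
| Key $(i,x)$, level $j\le J$ | $3j-2$ | $\lambda_jq\,\mathsf A_j^2k^{j,i,x}$ | $0$ |
| Cipher $\mathbf x$, level $j<J$ | $3j-1$ | $\lambda_j\mathsf A_j(u^{j-1}+q\sum_ik^{j,i,x_i})$ | $\alpha(\langle\mathbf x,u_t^j\rangle-\langle\mathbf x,\mathbf x\rangle/2)$ |
| Cipher, level $J$ | $3J-1$ | $\lambda_J\mathsf A_J(u^{J-1}+q\sum_ik^{J,i,\vartheta_i})$ | $0$ |
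| Probe, level $1\le j<J$ | $3j$ | $\beta u^j$ | $0$ |
| Payoff | each remaining phase | $\gamma u^0(1)$ | $0$ |

Here $u^0(1)$ is the first coordinate of $u^0$. The only unknown parameter is the route $\vartheta\in\mathcal X^M$. Appendix A.4 verifies that this is an instance of Definition 3.1 satisfying Assumption 3.2, with dimension at most $nR^C$ and at most $n^C$ arms.

### 5.2 Regret Bound

Let $B_t$ be $\chi_t(p_t)$ plus the largest gate in phase $p_t$. Its law does not depend on $\vartheta$. Asymptotic notation refers to $n\to\infty$, uniformly in $R$ and $T$.

**Lemma 5.1.** For every $\vartheta$, we have $V_T^*\ge\sum_t\mathbb EB_t+\gamma T/20$.

*Proof.* See Appendix A.5.

**Lemma 5.2.** If $\vartheta$ is uniform, every agent that is not told $\vartheta$ earns at most $\sum_t\mathbb EB_t+o(\gamma T)$ in expectation.

*Proof.* See Appendix A.6.

**Theorem 5.3.** There is a universal $C$ with the following property. Let $n\ge C$ and $R\ge(\log n)^C$ be integers, and let $(nR)^C\le T\le R^n$. Then
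$$\mathcal R_T(d,K)\ge n^{-C}\,T\qquad\text{for all }d\ge nR^C\text{ and }K\ge n^C.$$

*Proof.* The two lemmas give average regret at least $\gamma T/30\ge n^{-111}T$. Padding the state and duplicating arms change nothing. ∎

**Corollary 5.4.** Fix a sufficiently large integer $b$.

(a) For all large $d$,
$$\exp\big(d/\log^Cd\big)\le T^*(d,d^b,d^{-b})\le\exp(Cb\,d\log d).$$

(b) For all small $\varepsilon$ and all $d\ge1/\varepsilon$,
$$d^{(1/\varepsilon)^c}\le T^*(d,\lceil1/\varepsilon\rceil,\varepsilon)\le d^{(1/\varepsilon)^3}.$$

(c) If $d=K=\lceil\log^bT\rceil$, then $\mathcal R_T(d,K)=T/(\log T)^{\Theta(1)}$.

*Proof.* The upper bounds follow from Theorem 4.4, with $\varepsilon=(\log T)^{-1/3}$ in (c). For the lower bounds, let $C$ be the constant in Theorem 5.3 and choose:

- for (a), $R=\lceil\log^Cd\rceil$, $n=\lfloor d/R^C\rfloor$ and $T=R^n$;
- for (b), $n=\lfloor\varepsilon^{-1/(2C)}\rfloor$, $R=\lfloor d^{1/(2C)}\rfloor$ and $T=R^n$;
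- for (c), $n=\lceil\log T\rceil$ and $R=\lceil\log^Cn\rceil$. ∎

Eigenvalues on the unit circle are not essential. For large $C$, replacing $\Gamma$ by $(1-T^{-C})\Gamma$ in (1) changes the law of each hard instance by at most $T^{-2}$ in total variation, by Lemma B.2. Allowing factors polylogarithmic in the inverse stability margin therefore does not restore a bound $\mathrm{poly}(d,K)T^{1-c}$.

Prediction is easy on the same instances. There are only $n^{O(1)}$ of them, so their Bayesian mixture has cumulative log loss within $O(\log n)$ of the true Kalman filter, whichever arms are played.

## 6 Conclusion and Future Work

A latent AR model is enough for sublinear regret against the optimal policy, with no variation budget and no stability margin. In the worst case, however, the required horizon is exponential in the latent dimension. The difficulty lies in choosing what to observe, and accurate reward prediction does not remove it.

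### 6.1 Future Work

Algorithm 1 is not computationally efficient, and our constants are large. The lower bound uses a growing number of arms and multi-dimensional loadings, so it does not apply to the scalar model of Trella et al. (2024). We have not determined the best exponent of $T$ when $d$ and $K$ are fixed.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Whiten $\eta$, discarding degenerate coordinates. Fix an arm sequence. Let $\xi_1,\dots,\xi_L$ be the normalized innovations of the observed rewards when $\eta$ is known, and $\xi'_1,\dots,\xi_L'$ those when it is not. Let $s_i\le s_i'$ be the corresponding conditional standard deviations.

Let $\Sigma$ and $\Sigma'$ be the covariances of the observed rewards with and without conditioning on $\eta$. Since $\mathrm{Cov}(\xi_i,\xi_i')=s_i/s_i'$,
$$\sum_i\mathrm{Var}(\xi_i-\xi_i')=2\sum_i\Big(1-\frac{s_i}{s_i'}\Big)\le\log\frac{\det\Sigma'}{\det\Sigma}\le d\log\Big(1+\frac{2L}{\sigma^2}\Big).\tag{3}$$
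The last step uses $\Sigma\succeq\sigma^2I$ and the fact that $\Sigma'-\Sigma$ has rank at most $d$ and trace at most $2L$.

**The coupling.** By Lemma B.5, innovations remain independent standard normals under adaptive play. Write $\pi$ as a rule that maps its random seed and $(\eta,\xi_{<i})$ to $a_i$. Define $\pi'$ to draw a private standard normal $\tilde\eta$ and apply the same rule to $(\tilde\eta,\xi'_{<i})$.

Both experiments can then be driven by the same independent standard normals $g_0,g_1,\dots,g_L$, where $g_0$ is a vector. They play the same arms. For a centered variable $Y$ in the original Gaussian family, put
$$\Pi Y=\mathrm{Cov}(Y,\eta)g_0+\sum_i\mathrm{Cov}(Y,\xi_i)g_i,\qquad\Pi'Y=\sum_i\mathrm{Cov}(Y,\xi_i')g_i.$$
The covariances are computed for fixed arm sequences and evaluated at the realized one. The $i$th coefficient depends only on $a_1,\dots,a_i$, so both sums are martingales.

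An observed reward equals its mean plus its expansion in innovations. Hence the two rewards in round $t$ differ by $(\Pi-\Pi')(X_t(a)+F_t(a))$, evaluated at $a=a_t$.

**The $X$ term.** For every scalar variable $\xi$, we have $\sum_t\mathrm{Cov}(X_t(a),\xi)^2\le\lambda\,\mathrm{Var}\,\xi$. Orthogonality of martingale increments and (3) give
$$\sum_{t,a}\mathbb E\big[((\Pi-\Pi')X_t(a))^2\big]\le K\lambda d\big(1+\log(1+2L/\sigma^2)\big).$$
Cauchy–Schwarz over the $L$ played cells gives the first term of the lemma.

**The $F$ term.** By Bessel's inequality, the squared coefficients of $\Pi F_t(a)$ sum to at most $v_t(a)$ on every path. Thus $\Pi F_t(a)$ is sub-Gaussian with variance proxy $v_t(a)$. Its value at $a=a_t$ is at most
$$\sqrt{v_t(a_t)}\,\max_a\frac{|\Pi F_t(a)|}{\sqrt{v_t(a)}}$$
in absolute value, with $0/0=0$. By Lemma B.1, this has expectation at most $C(\log K\cdot\mathbb Ev_t(a_t))^{1/2}$. The same holds for $\Pi'$. Sum over $t$ and apply Cauchy–Schwarz. ∎

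### A.2 Proof of Lemma 4.2

Let $\pi^*$ be optimal for horizon $T$, and let $\nu_a$ be its expected fraction of plays of arm $a$. For $0\le j<J$, set
$$(h,L,H)=(A^{4j+1},A^{4j+2},A^{4j+3}),\qquad v_a=\|c_a^\top\Gamma^h\|^2-\|c_a^\top\Gamma^H\|^2\ge0.$$

**Choosing a scale.** We claim that some $j$ satisfies
$$\sum_a\nu_av_a\le\frac{\varepsilon^2}{C_0\log K}.\tag{4}$$
For each arm, the values $v_a$ sum over $j$ to at most 1. This proves (4) if $J\ge C_0\varepsilon^{-2}\log K$.

Otherwise $J=d+1$. Choose $j$ so that no eigenvalue $\varrho$ of $\Gamma$ has $(1-|\varrho|)^{-1}\in(A^{4j},A^{4j+4}]$. Each eigenvalue is then *fast*, with $|\varrho|\le1-A/h$, or *slow*, with $|\varrho|>1-1/(AH)$. Suppose $k$ are slow. Put $\Gamma$ in upper triangular Schur form with the fast eigenvalues first. Its diagonal gives $\|\Gamma^H\|_F^2\ge k(1-2/A)$.

The last $k$ columns of $\Gamma^h$ have norm at most 1. Every entry of the other columns is a sum over at most $(h+1)^d$ monotone index paths. Each path has at least $h-d$ fast diagonal factors, and all its other factors have modulus at most 1. The entry is therefore at most $(h+1)^de^{-A/2}\le e^{-A/4}$.

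The matrix $\Gamma^h(\Gamma^h)^\top-\Gamma^H(\Gamma^H)^\top$ is positive semidefinite, so
$$v_a\le\|\Gamma^h\|_F^2-\|\Gamma^H\|_F^2\le2d/A+d^2e^{-A/2}.$$
This proves (4).

**Estimating the slow part.** We construct an $H$-round policy that knows the parameters. Divide $[H]$ into $A$ blocks of length $L$. Independently with probability $A^{-1/2}$, use a block only to record one uniformly random cell.

For the block $(s,s+L]$, let $\mathcal Y$ be the earlier record. Extend the stationary state to negative times and put
$$F_t(a)=c_a^\top\Gamma^hz_{t-h},\qquad X_t(a)=r_t(a)-\mu_a-F_t(a).$$
The sequence $X_\cdot(a)$ has variance at most 2 and is uncorrelated at lags of at least $h$. Its covariance has norm at most $4h$, also after conditioning on $\mathcal Y$.

For $t\ge s+h$, the variable $X_t(a)$ is independent of $(\mathcal Y,z_0,F_t(a))$, and $\mathrm{Var}(F_t(a)\mid z_0)\le v_a$. Hence
$$\mathrm{Var}(F_t(a)\mid\mathcal Y)\le v_a+e_t(a),\qquad e_t(a)=\mathrm{Var}(r_t(a)\mid\mathcal Y)-\mathrm{Var}(r_t(a)\mid\mathcal Y,z_0).$$
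For the first $h$ rounds of the block we use the variance bound 1.

The quantity $e_t(a)$ is at most twice the logarithm of the ratio of its two variances. Over the recorded cells these logarithms sum to a log-determinant ratio. As in (3), this is at most $d\Lambda$, where $\Lambda=1+\log(1+2H/\sigma^2)$. Each cell is recorded with probability $A^{-1/2}/(LK)$, independently of the earlier record. Therefore
$$\frac1H\sum_{t,a}\mathbb Ee_t(a)\le2Kd\Lambda A^{-1/2}.$$

**Imitating $\pi^*$.** Choose uniformly one of the $\lfloor T/H\rfloor$ complete length-$H$ segments of $[T]$. A player told $z_s$ can reproduce the law of $\pi^*$'s actions and rewards on the corresponding block of that segment. It samples a fictitious history conditional on the state and continues as $\pi^*$ would. This is valid by stationarity and the Markov property. Averaged over blocks and segments, its frequency of arm $a$ is at most $2\nu_a$.

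On each block not used for recording, apply Lemma 4.1 conditionally on $\mathcal Y$, with $\eta=z_s$ and with $X,F$ centered. Average using Jensen's inequality. Lemma B.1 handles the recording blocks and the incomplete segment. We obtain
$$\frac{V_T^*}T-\frac{V_H^*}H\le\sqrt{\frac{4Kd\Lambda}A}+C\sqrt{\log K}\left[\frac HT+\frac1{\sqrt A}+\Big(\frac1A+2\sum_a\nu_av_a+\frac{2Kd\Lambda}{\sqrt A}\Big)^{1/2}\right].$$
Here $H/T\le1/A$ and $\Lambda\le CN\log A$. By (4), the right side is at most $\varepsilon/2$ for large $C_0$. Since $H$ divides $\bar L$, repeating the policy gives $V^*_{\bar L}/\bar L\ge V_H^*/H$. ∎

### A.3 Proof of Lemma 4.3

Write $L=\bar L$, so $L\ge A\ge N$. By Lemmas B.1 and B.2, replacing the instance by its approximation in $\Theta$ changes both sides by $O(\sqrt{\log K})$. We may therefore assume that the truth $\theta^*$ lies in $\Theta$.

Let $Z_i$ be the total weight after block $i$ divided by the weight of $\theta^*$. Then $Z_0=|\Theta|$ and $Z_i\ge1$. For the analysis, draw both $\hat\theta$ and a random pair of cells in every block. Let $f,\hat f$ be the densities of that pair under $Q_{\theta^*},Q_{\hat\theta}$, and put $\mathsf h_i^2=1-\int\sqrt{f\hat f}$.

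Given the record, the mean of $Z_i/Z_{i-1}$ is one minus $1/A$ times the mean of $\mathsf h_i^2$. Using $\log x\le x-1$ gives
$$\sum_i\mathbb E\mathsf h_i^2\le A\log|\Theta|.$$

Let $\delta_i$ be the largest difference between $Q_{\theta^*}$ and $Q_{\hat\theta}$ in a mean, a variance, or a covariance of cells in different rounds. There are at most $(LK)^2$ pairs, so Lemma B.3 yields
$$\sum_i\mathbb E\min\{1,\delta_i\}^2\le L^{O(1)}\log T.\tag{5}$$

Suppose $\delta_i\le1$ and fix any policy for the block. Along any arm sequence, the two covariance matrices have entries at most 2 and eigenvalues at least $\sigma^2$, and differ entrywise by at most $\delta_i$. Their one-step regression coefficients and conditional variances thus differ by at most $L^{O(1)}\delta_i$. The centered table has expected squared norm at most $2LK$. The chain rule therefore bounds the KL divergence between the two trajectory laws by $L^{O(1)}\delta_i^2$.

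Let $\Xi_i^2$ be the expected squared norm of the table under $Q_{\theta^*}$, so $\mathbb E\Xi_i^2\le3LK$. By Pinsker's inequality and Lemma B.2, an optimal policy for $Q_{\hat\theta}$ is suboptimal for $Q_{\theta^*}$ by at most
$$L^{O(1)}(1+\Xi_i)\min\{1,\delta_i\}^{1/2}.$$
This bound also holds trivially when $\delta_i>1$. By (5) and Hölder's inequality, these losses total at most $L^{O(1)}T^{3/4}\log^{1/4}T$ in expectation.

The optimal value for $Q_{\theta^*}$ has expectation at least $V_L^*$, because a policy may ignore the record. Recording blocks and the last incomplete block cost at most $C(T/A+L)\sqrt{\log K}$. All losses together are at most $\varepsilon T/2$ when $T\ge L^C$. ∎

### A.4 Properties of the Construction

Call a quantity *negligible* if it is $O(e^{-cq})$. It remains negligible after multiplication by any fixed power of $n$.

**State-space form.** For a scalar AR(1) process $y$ of scale $\tau_{j-1}$, let $y^{(0)}=y$ and take the stationary solutions of
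$$y_t^{(l)}=\frac{m_j}{\Delta_j}y_{t+1}^{(l-1)}+\Big(1-\frac{m_j}{\Delta_j}\Big)y_{t+1}^{(l)},\qquad1\le l\le2m_j.$$
Then $y^{(m_j)}=\mathsf A_jy$ and $y^{(2m_j)}=\mathsf A_j^2y$. Since $y$ is reversible, the vector $(y^{(l)})_l$ is Markov in reversed time, and hence in forward time. A centered stationary Gaussian Markov process has the form in Definition 3.1.

The clock is a stationary rotation in $\mathbb R^2$. The total dimension is at most
$$2+JD(1+M|\mathcal X|)(2R^{10}+1)\le nR^C.$$
Since $|\mathcal X|^M\le q^{51M}\le n^{153}$, there are at most $n^C$ arms. Every signal has standard deviation at most $\beta\le\alpha$. Every gate has mean and standard deviation at most $\alpha q^3=o(1)$ in absolute value. Assumption 3.2 follows.

**Clock margin.** The gap $\mathfrak m$ between the two largest values of $\chi_t(\cdot)$ does not depend on $t$. The difference between any two phases has standard deviation at least $2/P$. A union bound gives
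$$\mathbb P(\mathfrak m\le x)\le P^3x.\tag{6}$$

**Advances.** Let $\ell_j=q^{-10}\tau_{j-1}$. For $\nu\in\{1,2\}$, let $G$ be a sum of $\nu$ independent copies of $G_j$. If $m_j=\Delta_j$, then $G=\nu\Delta_j$. Otherwise $\mathrm{Var}\,G\le2\Delta_j^2/R^{10}$, and Bernstein's inequality gives $\mathbb P(|G-\nu\Delta_j|>x\Delta_j)\le2e^{-cR^{10}x^2}$ for $x\le1$. By (2),
$$\mathbb E|G-\nu\Delta_j|\le\ell_j,\qquad\mathbb P(|G-\nu\Delta_j|>\tau_{j-1})\le e^{-R}.\tag{7}$$

**Oscillation.** A scalar process of scale $\tau$ satisfies $\mathbb E(y_s-y_t)^2\le2|s-t|/\tau$. By Jensen's inequality, its advances satisfy the same bound. Lemma B.4 and (7) show that, for fixed $t$ and $w$, each of the following fails with negligible probability:
$$\max_{|s-t|\le w}|y_s-y_t|\le q\sqrt{w/\tau},\qquad\max_{|s-t|\le\ell_j}|(\mathsf A_j^\nu y)_{s-\nu\Delta_j}-y_t|\le q^{-4}.\tag{8}$$
In the second bound, $\tau=\tau_{j-1}$.

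### A.5 Proof of Lemma 5.1

Only one arm is observed per round, so we may use one noise variable $\epsilon_t$ per round. Distances between vectors in this proof and the next are in the sup norm.

**Learning the clock.** For $T_0=\tau_0^6$ rounds, play one pair of payoff arms with fair random signs. Least squares estimates $\zeta$ with mean squared error $O(1/T_0)$. The estimated schedule is wrong only if the Euclidean error is at least $\mathfrak m$. By (6) at $x=\tau_0^{-2}$, this has probability $O(P^3\tau_0^{-2})$.

By Cauchy–Schwarz and $T\ge(nR)^C$, we may assume at cost $o(\gamma T)$ that the agent is told the schedule $(p_t)$ at time $T_0$. Condition on the schedule. From then on the agent always plays in phase $p_t$, with a fair random sign $s_t$ outside the payoff phases. Signals in those rounds earn zero in expectation.

**Averaging.** In such a round, $s_tr_t=y_t+s_tU_t$, where $U_t=\chi_t(p_t)+g_t+\epsilon_t$. The variable $|U_t|$ is bounded by one with sub-Gaussian norm $O(1)$. For any $N$ predetermined rounds, Jensen's inequality gives $\mathbb E\exp(c\sum U_t^2/N)\le2$. Thus $\sum U_t^2\le qN$ except with negligible probability.

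Given all latent processes and noises, $\exp(x\sum s_tU_t-x^2\sum U_t^2/2)$ is a supermartingale for every real $x$. Hence, except with negligible probability,
$$\Big|\frac1N\sum(s_tr_t-y_t)\Big|\le\frac q{\sqrt N}.\tag{9}$$

**Tracking the gates.** For $1\le j<J$, divide time into windows of length $\tau_jn^{-8}$. In probe rounds, cycle through the coordinates. By (8) and (9), the rescaled averages from one window estimate $u_t^j$ within $q^2n^{-4}$ throughout the next window, except with negligible probability.

In cipher rounds, play the route nearest to this estimate. Its gate is within $\alpha q^4n^{-4}$ of the best. At most a fraction $2n/P$ of rounds are cipher rounds, so the total loss is $O(\gamma Tq^4/n)=o(\gamma T)$. The initial windows and the failure events also cost $o(\gamma T)$.

**Forecasting.** Divide time into *level-$j$ slots* of length $\ell_j$. For a slot $I$ starting at $t$, the agent forecasts $u^{j-1}$ on $I$ from the key rounds in $I-2\Delta_j$ and the cipher rounds in $I-\Delta_j$. Different slots use different rounds. Call $I$ *good* if the forecast is within $q^{-2}$ of $u^{j-1}$ throughout $I$.

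For $j=J$, let $\mathcal L_i=\{\vartheta_i\}$. For $j<J$, the *parent* of $I$ is the level-$(j+1)$ slot containing $t-\Delta_j$. Its forecast is complete before $I-2\Delta_j$ begins. Let $\mathcal L_i$ contain the points of $\mathcal X$ within $2/q$ of block $i$ of that forecast. There are at most $5^{25}$ such points.

In key rounds, cycle through the listed keys and their coordinates on a fixed schedule of at most $q^2$ positions. Each position receives $N\ge\ell_j/(2Pq^2)$ samples, so $\lambda_j^2N\ge q^8/2$. By (8) and (9), every listed $qk_t^{j,i,x}$ is estimated within $3q^{-3}$, except with negligible probability.

In cipher rounds, cycle through the coordinates. Subtract the estimated mask of the played route from the signed reward divided by $\lambda_j$, and average. This is the forecast. Missing estimates are set to zero.

Suppose $j<J$ and the parent is good. Except with negligible probability, throughout $I-\Delta_j$ the process $u^j$ stays in $[-q+1,q-1]^D$, stays within $q^{-4}$ of $u^j_{t-\Delta_j}$, and is tracked correctly. The last assertion uses a union bound over at most $n^8+1$ windows. Every played route then has $x_i\in\mathcal L_i$ for all $i$. For $j=J$ this is automatic.

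In either case, (8) and (9) bound the forecast error by $O(Mq^{-3})\le q^{-2}$. So $I$ is good except with negligible probability.

**Earning reward.** Let $t\ge2.1\Delta_J$. All rounds needed by its level-1 slot and that slot's ancestors occur after time $0.1\Delta_J-o(\Delta_J)>T_0$. A union bound over the $J\le n$ levels shows that the slot is good except with negligible probability.

In payoff rounds from time $2.1\Delta_J$ on, use the sign of the forecast of $u^0_t(1)$. In earlier payoff rounds, use random signs. Each of the later rounds earns $(\sqrt{2/\pi}-o(1))\gamma$ above $B_t$ in expectation, and there are $(1/15-o(1))T$ of them. Since $\sqrt{2/\pi}/15>1/20$, the lemma follows. ∎

### A.6 Proof of Lemma 5.2

Call round $t$ *irregular* if either of the following holds:

- the arm is outside phase $p_t$;
- the arm is a cipher at a level $j<J$, $u_t^j\in[-q,q]^D$, and the route is more than $1/q$ from $u_t^j$.

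Let $N_{\rm irr}$ count these rounds. Let $\mathcal F_t$ be generated by $\vartheta$, the agent's random seed and its observations through round $t$. For integers $t\le T$, define
$$\mathcal E_0(t)=\{\mathrm{Cov}(u_t^0\mid\mathcal F_{t-1})\not\succeq(1-3/q)I\},$$
$$\mathcal E_j(t)=\{\mathrm{Cov}(u_t^j\mid\mathcal F_{t-q\tau_j})\not\succeq(1-3/q)I\}\qquad(1\le j<J),$$
and $\mathcal E_J(t)=\emptyset$. These events say that the agent's observations support a nontrivial forecast.

Fix $j\in[J]$ and $t\le T$, and write $\tau=\tau_{j-1}$. For $\nu=1,2$, let $\mathcal W_\nu$ be the rounds within $q\tau$ of $t-\nu\Delta_j$. Let $N_j(t)$ count the irregular rounds in these windows. Steps 1 and 2 prove
$$\mathbb P(\mathcal E_{j-1}(t))\le\mathbb P(\mathcal E_j(t-\Delta_j))+2n^{-2}+q^2\lambda_j^2\,\mathbb EN_j(t).\tag{10}$$

**Step 1: A forecast requires the right keys.** Put $N_0=(q\lambda_j)^{-2}$. Call a level-$j$ key $(i,x)$ *heavy* if its arms are played at least $N_0$ times in $\mathcal W_2$. If $N_j(t)<N_0$, there are at most $3q\tau/P+N_0$ plays of level-$j$ keys in that window. There are then at most $4q^{23}$ heavy keys.

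Let $v=u^j_{t-\Delta_j}$ if $j<J$, and $v=\vartheta$ if $j=J$. Let $\mathcal N_i$ be the set of at most $5^{25}$ points of $\mathcal X$ within $2/q$ of block $v_i$.

For $j<J$, (8) and $R\ge q^5$ show that, except with negligible probability, $u^j$ stays in $[-q,q]^D$ and within $1/q$ of $v$ throughout $\mathcal W_1$. Work on this event. Every regular play of a level-$j$ cipher in $\mathcal W_1$ then has $x_i\in\mathcal N_i$ for all $i$. For $j=J$ this is automatic.

Suppose $N_j(t)<N_0$ and that, for some $i$, no key $(i,x)$ with $x\in\mathcal N_i$ is heavy. We show that $\mathcal E_{j-1}(t)$ fails.

Fix a Euclidean unit vector $\mathbf e\in\mathbb R^D$ and let $\rho=e^{-1/\tau}$. Shift the standardized driving noise of $u^{j-1}$ by $\sqrt{1-\rho^2}\,\rho^{t-s}\mathbf e$ at times $t-q\tau<s\le t$. This shifts $u_s^{j-1}$ by $h_s\mathbf e$, where
$$h_t=1-e^{-2q},\qquad0\le h_s\le\rho^{|s-t|},\qquad h_s=0\ \text{ for }s\le t-q\tau.$$
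In the same way, shift $k^{j,i,x}$ by $-h\mathbf e/q$ for each $x\in\mathcal N_i$. The whole noise shift has squared norm at most $1+O(q^{-2})$. Its squared effects on the observations in the conditioning are as follows.

- If $j\ge2$, the gates and probes involving $u^{j-1}$ are unchanged through time $t-q\tau$.
- If $j=1$, payoff arms contribute at most $\gamma^2\sum_{s<t}h_s^2\le1/(2q)$.
- Level-$j$ ciphers with $x_i\in\mathcal N_i$ are unchanged, because the two shifts cancel. Other level-$j$ ciphers are played fewer than $N_0$ times in $\mathcal W_1$ and contribute at most $q^{-2}$ there.
- The shifted keys are played at most $5^{25}N_0$ times in $\mathcal W_2$ and contribute $O(q^{-2})$ there.
- Cipher plays outside $\mathcal W_1$ and key plays outside $\mathcal W_2$ contribute at most $\lambda_j^2\sum_\nu\sum_{s\in[T]\setminus\mathcal W_\nu}(\mathsf A_j^\nu h)_s^2$. By Jensen's inequality and (7), this is at most $C\lambda_j^2\tau(e^{-q}+e^{-R})$, which is negligible.

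Lemma B.5 holds for all shifts simultaneously, so our choice may depend on unobserved variables. It shows that the conditional variance of $\langle\mathbf e,u_t^{j-1}\rangle$ is at least
$$\frac{(1-e^{-2q})^2}{1+1/q}\ge1-\frac3q,$$
as claimed.

Let $\mathcal G$ be the event that there are at most $4q^{23}$ heavy keys and that, for every $i$, some $(i,x)$ with $x\in\mathcal N_i$ is heavy. By Markov's inequality,
$$\mathbb P(\mathcal E_{j-1}(t))\le\mathbb P(\mathcal G)+\mathbb EN_j(t)/N_0+O(e^{-cq}).$$

**Step 2: The right keys are rarely chosen.** First let $j<J$. The heavy keys are determined by $\mathcal F_{t-\Delta_j-q\tau_j}$. Off $\mathcal E_j(t-\Delta_j)$, the conditional law of $v$ is Gaussian with density at most 1. The values of $v$ for which $\mathcal G$ holds have volume at most
$$\big(4q^{23}(4/q)^{25}\big)^M\le q^{-M}\le n^{-2}.$$
This proves (10) for $j<J$.

For $j=J$, the window $\mathcal W_2$ ends before $\Delta_J/2$. Consider a reference environment in which the mask of the top cipher is replaced by an independent copy. Its law does not depend on $\vartheta$. Under it,
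$$\mathbb P(\mathcal G)\le\big(4q^{23}5^{25}/|\mathcal X|\big)^M\le n^{-2}.$$

On rounds $1,\dots,\lfloor\Delta_J/2\rfloor$, the true and reference tables differ only in covariances between top keys and the top cipher. These signals are advanced by about $2\Delta_J$ and $\Delta_J$ respectively. By (2) and (7), each such covariance is at most $3q^2\lambda_J^2e^{-R}$ in absolute value. Lemma B.2 bounds the total variation distance by
$$n^{O(1)}T\lambda_J^2e^{-R}\le n^{O(1)}R^2e^{-R},$$
which is negligible. This completes the proof of (10).

Iterate (10) over the levels and sum over $t$. At level $j$, each round belongs to at most $6q\tau_{j-1}$ windows. Therefore
$$\sum_{t=1}^T\mathbb P(\mathcal E_0(t))\le2T/n+6nq^{23}P\,\mathbb EN_{\rm irr}.\tag{11}$$

**Step 3: Irregular play does not pay.** Put $\kappa=\alpha/(4q^2)$. Let $Y_t$ and $Z_t$ be the maxima over arms of $|y_t|$ and $|g_t|+|y_t|$. Both are independent of the clock. Let $\iota_t$ be the chosen sign if a payoff arm is played, and zero otherwise. We claim that
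$$\begin{aligned}r_t(a_t)-\epsilon_t(a_t)-B_t\le{}&-\kappa\,\mathbb I[t\text{ irregular}]+\gamma\iota_tu_t^0(1)\\&+Y_t\,\mathbb I[p_t\text{ is not a payoff phase}]+(3Z_t+\kappa-\mathfrak m)_+.\end{aligned}\tag{12}$$
For an arm outside phase $p_t$, the left side is at most $2Z_t-\mathfrak m$ and the right side is at least that. For an arm in phase $p_t$, the gate is at most the best gate. If such a play is irregular, rounding one coordinate of the route improves the gate by at least $\frac\alpha2(q^{-2}-q^{-2}/4)\ge\kappa$. This proves (12).

By Lemma B.1, the third term has expectation at most $3n\beta q/P=o(\gamma)$. By (6), the fourth has expectation at most
$$P^3\,\mathbb E(3Z_t+\kappa)^2\le CP^3\alpha^2q^8=Cn^{104}q^8\gamma^2=o(\gamma).$$
Since $\iota_t$ is $\mathcal F_{t-1}$-measurable, the law of total variance gives
$$\mathbb E[\iota_tu_t^0(1)]\le\big(3/q+\mathbb P(\mathcal E_0(t))\big)^{1/2}\le o(1)+q\,\mathbb P(\mathcal E_0(t)).$$
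Summing (12) and using (11),
$$\mathbb E\sum_t\big(r_t(a_t)-B_t\big)\le o(\gamma T)+\Big(6nq^{24}-\frac{n^2}{4q^2}\Big)P\gamma\,\mathbb EN_{\rm irr}.$$
The last coefficient is negative for large $n$. ∎

## Appendix B: Auxiliary Lemmas

These facts are standard. See Vershynin (2018) for the concentration inequalities.

**Lemma B.1.** If $Y_1,\dots,Y_K$ are centered sub-Gaussian with variance proxy 1, then $\mathbb E\max_aY_a^2\le C\log K$. In particular, under Assumption 3.2, the reward of any policy in any round has $L^2$ norm at most $C\sqrt{\log K}$.

**Lemma B.2.** If $\Sigma,\Sigma'\succeq\sigma^2I$, then
$$\mathrm{TV}\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)\le\|m-m'\|/\sigma+\|\Sigma-\Sigma'\|_F/\sigma^2.$$
For any laws $Q,Q'$,
$$|\mathbb E_Qf-\mathbb E_{Q'}f|^2\le2\,\mathrm{TV}(Q,Q')\,(\mathbb E_Qf^2+\mathbb E_{Q'}f^2).$$

*Proof.* The first bound follows from the symmetrized Gaussian KL divergence and Pinsker's inequality. The second is Cauchy–Schwarz. ∎

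**Lemma B.3.** Let $f,f'$ be bivariate Gaussian densities with variances at most 2. If a mean or covariance entry differs by $\delta$, then $1-\int\sqrt{ff'}\ge c\min\{1,\delta\}^2$.

*Proof.* The left side is at least $\mathrm{TV}^2/2$, and characteristic functions differ by at most $2\,\mathrm{TV}$. For a covariance entry, compare their moduli at $e_1$, $e_2$ and $e_1+e_2$. For the $i$th mean, compare their arguments at $e_i\min\{1,1/\delta\}$, where both moduli are at least $e^{-1}$. ∎

**Lemma B.4.** Let $(Y_s)_{|s|\le w}$ be centered Gaussian, with $\mathbb EY_0^2\le w\upsilon$ and $\mathbb E(Y_s-Y_{s'})^2\le\upsilon|s-s'|$. Then $\mathbb P(\max_s|Y_s|>x\sqrt{w\upsilon})\le Ce^{-cx^2}$.

*Proof.* Sudakov–Fernique comparison with a random walk bounds the expected maximum by $C\sqrt{w\upsilon}$. Apply Gaussian concentration. ∎

**Lemma B.5.** Under adaptive selection of Gaussian observations, the posterior is the same as for the realized selections treated as a fixed design. In particular, let $\omega$ be a standard Gaussian sequence, observed through $\langle\phi_s,\omega\rangle$ plus known constants and independent unit noise. For all $f,\dot\omega\in\ell^2$ with $\dot\omega\ne0$,
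$$\mathrm{Var}(\langle f,\omega\rangle\mid\text{observations})\ge\frac{\langle f,\dot\omega\rangle^2}{\|\dot\omega\|^2+\sum_s\langle\phi_s,\dot\omega\rangle^2}.$$

*Proof.* The selection probabilities cancel in Bayes' formula. The posterior precision is $I+\sum_s\phi_s\phi_s^\top$, and the inequality is Cauchy–Schwarz for this operator. ∎
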